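# A critical temperature for early stopping: scaling laws of Langevin-trained two-layer linear networks with power-law spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

When kernel regression is trained by Langevin dynamics without weight decay, noise accumulates in the weights and the test error is smallest at a finite time. We show that this changes once the kernel can adapt. We study a two-layer linear network of fixed width, trained without weight decay on $P\to\infty$ Gaussian samples in dimension $N\gg P$, with covariance eigenvalues $i^{-1-\alpha}$. The teacher has a power-law tail and lies outside the kernel's Hilbert space, and the labels carry noise of variance $\sigma^2$. We prove that $\sigma^2/(1+\alpha)$ is a critical temperature. Above it, the test error decays with the accelerated exponent of feature learning and then stays on a plateau, however long training continues. We determine the order of the crossover time and the exact asymptotic height of the plateau. For $\sigma>0$ the plateau has the minimax exponent, although nothing is tuned to the teacher. Below the critical temperature, the error at infinite training time stays bounded away from zero as $P$ grows. The proofs rest on an exact monotonicity formula for Langevin dynamics without a stationary distribution, which holds for homogeneous networks of any depth.

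## 1 Introduction

Power-law spectra give rise to power-law learning curves. Kramp, Lindner and Helias (2026) studied how such curves evolve when a kernel model is trained by Langevin dynamics at inverse temperature $\beta$. In their theory the bias decays and the thermal variance grows, so that training should stop at time $\beta\alpha/(2+2\alpha)$. They leave open how this picture combines with feature learning.

The answer matters because a stopping time, like a weight decay, sets the variance of an effective Gaussian prior. The best variance depends on the unknown teacher, so a fixed kernel needs outside tuning. We ask whether a network that trains both of its layers finds this variance by itself.

We answer this for two-layer linear networks of fixed width, with Gaussian features and power-law teachers (Section 3). The hidden weights diffuse, and the readout shrinks at exactly the rate that compensates. Their product settles at the prior variance that maximizes the Bayesian evidence. The temperature decides whether this choice is good. Our contributions are:

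- a free energy that decreases along unregularized Langevin training of any bias-free homogeneous network (Theorem 1);
- for the linear network with $\beta\sigma^2<1+\alpha$, a scaling law with no upper limit on the training time, including the order of the crossover time and the plateau constant (Theorem 3);
- a proof that the same network eventually overfits if $\beta\sigma^2>1+\alpha$ (Theorem 4).

For the noiseless Gaussian teacher of Kramp et al., the plateau is $\Gamma(\frac{2+\alpha}{1+\alpha})<1$ times the error they derive for the optimally stopped kernel. It is reached polynomially earlier.

## 2 Related works

Among static approaches, Li and Sompolinsky (2021) found that Bayesian linear networks act as Gaussian processes with a renormalized kernel scale. Szabó, van der Vaart and van Zanten (2013) proved, in the white noise model, that choosing this scale by the evidence gives optimal rates over a limited range of smoothness. Our effective potential is a random-design version of their objective at arbitrary temperature. These works do not address whether, or when, training reaches this scale.

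Among dynamical approaches, Kramp et al. (2026) is our starting point. Bordelon, Atanasov and Pehlevan (2025) used mean-field theory to predict that feature learning raises a time exponent $\nu<1$ to $2\nu/(1+\nu)$, in a related two-layer model trained by SGD. Our transient has their exponent. Boncoraglio and Zdeborová (2026) give a phase diagram for early stopping of gradient flow with fixed kernels. Ziyin, Li and Ueda (2023) observed that isotropic noise drives the norms of two layers apart.

The closest work on unregularized Langevin training is Portilheiro et al. (2026). They interpret time as an effective weight decay $1/(2t)$, prove this as $t\to\infty$ for diagonal networks of fixed size, and conjecture it for linear networks. We use the same comparison measure, but need estimates that stay sharp as $P$ and $N$ diverge.

Harel et al. (2025) and Tsipory et al. (2026) apply the second law of thermodynamics to confined Langevin training. Theorem 1 replaces their stationary distribution by a scaling symmetry. Its second part follows the pattern of the integrated maximum principle (Grigor'yan, 1994).

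## 3 Setup

The data are i.i.d. pairs
$$\psi_\mu\sim\mathcal N(0,\Lambda),\qquad y_\mu=\bar w^\top\psi_\mu+\epsilon_\mu,\qquad \mu=1,\dots,P,$$
with independent noise $\epsilon_\mu\sim\mathcal N(0,\sigma^2)$, $\sigma\ge0$. Here $\Lambda=\mathrm{diag}(\eta_1,\dots,\eta_N)$ with $\eta_i=i^{-1-\alpha}$ and $\alpha>0$. The teacher consists of the first $N$ entries of a fixed sequence satisfying
$$\sum_{i>j}\eta_i\bar w_i^2\sim\frac{j^{-2s}}{2s}\quad(j\to\infty),\qquad 0<2s<1+\alpha. \tag{1}$$
A teacher with i.i.d. standard normal entries satisfies (1) almost surely, with $2s=\alpha$.

The student is $\psi\mapsto u^\top\psi$, where $u=W^\top a$, $a\in\mathbb R^m$ and $W\in\mathbb R^{m\times N}$. The parameters $\theta=(a,W)$ follow
$$\mathrm d\theta=-\nabla H\,\mathrm dt+\sqrt{2/\beta}\,\mathrm dB_t,\qquad H=\tfrac12\sum_\mu(y_\mu-u^\top\psi_\mu)^2, \tag{2}$$
from $W=0$ and $a=a_0\ne0$. Freezing $a$ at a unit vector gives the kernel model of Kramp et al. without weight decay. The test error of a single run is
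$$\mathcal L(t)=\tfrac12\|u(t)-\bar w\|_\Lambda^2,\qquad \|v\|_\Lambda^2=v^\top\Lambda v .$$

We take $P\to\infty$ and $N/P\to\infty$, with $\alpha,\beta,\sigma,m,a_0$ and the teacher sequence fixed. Constants $c,C>0$ may depend on these fixed quantities. We write $O_{\mathbb P}$ for boundedness in probability, and set
$$n=\beta P,\quad \vartheta=\beta\sigma^2,\quad \gamma=\frac1{1+\alpha},\quad \nu=2s\gamma,\quad k=n^{1/(1+2s)},\quad c_x=\frac{\pi}{\sin\pi x}.$$

## 4 Theory

### 4.1 Background

Let $\tau=2t/\beta$ be the variance accumulated by a freely diffusing weight. With $U=\beta H+\text{const}$, equation (2) becomes
$$\mathrm d\theta=-\tfrac12\nabla U\,\mathrm d\tau+\mathrm dB_\tau. \tag{3}$$
The Gibbs measure $e^{-U}$ cannot be normalized. We therefore compare the law $p_\tau$ of $\theta$ with a posterior whose prior variance grows like $\tau$. A moving reference usually destroys the second law, but a scaling symmetry restores it.

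### 4.2 A monotonicity formula

In this subsection, $W\in\mathbb R^{N_W}$ collects all hidden weights of a general network.

**Theorem 1.** *Let $U$ be locally Lipschitz with polynomially bounded gradient, and let $\theta\cdot\nabla U$ be bounded below. Suppose that, for some $\kappa>0$, $U(c^{-\kappa}a,cW)=U(a,W)$ for all $c>0$. Consider a solution of (3) whose law at some time $\tau_0>0$ has finite entropy and all moments. Put*
$$\phi_\tau=(2\pi)^{-N_W/2}\,\tau^{-(N_W-\kappa m)/2}\exp\Big(-U-\frac{|W|^2+\kappa|a|^2}{2\tau}\Big),\qquad G(\tau)=\int p_\tau\log\frac{p_\tau}{\phi_\tau},$$
*and $j=\nabla U+\nabla\log p_\tau$. Then $G$ is locally absolutely continuous on $[\tau_0,\infty)$, and*
$$G'=-\frac12\,\mathbb E\Big[\Big|j_W+\frac W\tau\Big|^2+|j_a|^2+\frac{\kappa|a|^2}{\tau^2}\Big]. \tag{4}$$
*If $\kappa=1$ and $U$ is smooth, then $J(\tau)=\int p_\tau^2/\phi_\tau$ is also nonincreasing.*

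The proof is in Appendix A. The hypotheses for (4) hold, with $\kappa=L-1$, for the squared loss of any bias-free network of depth $L\ge2$ with positively homogeneous activations, such as ReLU.

For such a network, let $\mathcal N_\tau$ be the centered Gaussian with variance $\tau$ on $W$ and $\tau/\kappa$ on $a$. If training starts from $p_{\tau_0}=\mathcal N_{\tau_0}$, then (4) gives
$$\beta\,\mathbb E H(\theta_\tau)+\mathrm{KL}(p_\tau\|\mathcal N_\tau)\le\beta\,\mathbb EH(\theta_{\tau_0})+\frac{Lm}2\log\frac\tau{\tau_0}.$$
Thus the divergence bound of Harel et al. survives the removal of weight decay, at a cost that does not involve $N_W$.

### 4.3 Order parameter and effective potential

We return to the linear network, where $\kappa=1$. Rescale
$$z=W/\sqrt\tau,\qquad b=\sqrt\tau\,a,\qquad \rho=|b|^2,\qquad K=(n\rho)^\gamma .$$
The order parameter $\rho$ acts as the prior variance of $u=z^\top b$. The cutoff $K$ counts the modes resolved at that variance.

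Let $\Psi$ be the $P\times N$ data matrix, and put $A=\beta\Psi^\top\Psi$, $Y=\sqrt\beta y$ and $\xi=\sqrt\beta\epsilon$. Normalize $U=\beta H-|\xi|^2/2$. Let $\lambda_1,\dots,\lambda_P$ be the positive eigenvalues of $A$, and let $Y_i$ be the components of $Y$ along the matching left singular vectors of $\Psi$. With $x_i=\rho\lambda_i$, define
$$\ell=\sum_i\log(1+x_i),\qquad Q=\sum_i\frac{Y_i^2}{1+x_i}-|\xi|^2,\qquad d_i=\frac{x_i}{1+x_i},\qquad q_i=\frac{x_iY_i^2}{(1+x_i)^2}.$$
Then $d:=\sum_id_i=\rho\ell'$ and $q:=\sum_iq_i=-\rho Q'$.

In the new variables, $\phi_\tau$ becomes $e^{-\rho/2\tau^2}\pi$, where $\pi=e^{-U}\mathcal N(z;0,I)\,\mathrm db\,\mathrm dz$ does not depend on time. The $b$-marginal of $\pi$ is $e^{-\Phi(\rho)}\mathrm db$, where
$$\Phi=\tfrac12(\ell+Q)$$
is the negative log evidence, up to a constant. Given $b$, the vector $u$ is Gaussian under $\pi$, with precision $\hat S=A+\rho^{-1}$ and mean $\hat u=\hat S^{-1}\sqrt\beta\Psi^\top Y$. Note that $|\hat u|^2=\rho q$.

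Let $\mathcal R(\rho)$ be the mean of $n\|u-\bar w\|_\Lambda^2$ under this Gaussian. Finally, put $S=n\Lambda+\rho^{-1}$ and $\mathcal K=K+n(1+K)^{-2s}$, so that $\mathcal K\ge ck$.

**Proposition 2.** *For every $\omega\in(0,\frac12)$ there is $K_\omega$ such that the following holds with probability tending to one. Whenever $K_\omega\le K\le P/K_\omega$, we have $(1-\omega)S\preceq\hat S\preceq(1+\omega)S$ and, with errors at most $\omega\mathcal K$,*
$$\begin{aligned}
\ell&\approx c_\gamma K, & Q&\approx\gamma c_\nu nK^{-2s}-\vartheta\gamma c_\gamma K,\\
d&\approx\gamma c_\gamma K, & q&\approx\nu\gamma c_\nu nK^{-2s}+\vartheta\gamma^2c_\gamma K,
\end{aligned}$$
$$\mathcal R\approx(1-\nu)\gamma c_\nu nK^{-2s}+\gamma c_\gamma\big(1+(1-\gamma)\vartheta\big)K .$$
*If $\vartheta<1+\alpha$, then with probability tending to one, for all $\rho$,*
$$\Phi\ge c\min(\mathcal K,P)+cP\log_+\frac{K}{CP}. \tag{5}$$

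The proof is in Appendix B. In particular,
$$2\Phi\approx c_\gamma(1-\gamma\vartheta)K+\gamma c_\nu nK^{-2s}. \tag{6}$$
Resolving more modes costs entropy $\ell\approx(1+\alpha)d$ and gains $\vartheta d$ by fitting label noise. The critical temperature is the point where these two terms balance. For $\vartheta<1+\alpha$, the right side of (6) is minimal at
$$K_*=\Big(\frac{\nu c_\nu\,n}{c_\gamma(1-\gamma\vartheta)}\Big)^{1/(1+2s)} .$$

## 5 Neural Scaling Laws

### 5.1 Transient and plateau

Define
$$t_c=P^{\frac{\alpha-1-2s}{2+4s}},\qquad \mathcal L_\infty=\frac{\gamma c_\gamma K_*}{2n}\Big[1+(1-\gamma)\vartheta+\frac{(1-\nu)(1-\gamma\vartheta)}{\nu}\Big].$$
The three terms in the bracket are the thermal variance, the variance due to label noise, and the bias. In the next two theorems, probabilities refer jointly to the data and the training noise.

**Theorem 3.** *In the setting of Section 3, let $\beta\sigma^2<1+\alpha$. Let $t=t_P$ be any deterministic sequence with $Pt\to\infty$.*

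*(a) The test error satisfies*
$$\mathcal L(t)=O_{\mathbb P}\Big((Pt)^{-\frac{2\nu}{1+\nu}}+P^{-\frac{2s}{1+2s}}\Big).$$
*If $t/t_c\to0$, this order is exact: $1/\mathcal L(t)=O_{\mathbb P}\big((Pt)^{2\nu/(1+\nu)}\big)$.*

*(b) If $t/t_c\to\infty$, at any speed, then in probability*
$$\frac{\mathcal L(t)}{\mathcal L_\infty}\to1,\qquad \frac{2Pt\,|a(t)|^2}{K_*^{1+\alpha}}\to1 .$$

The proof is in Appendices C and D. For $\sigma>0$, the exponent $2s/(1+2s)$ is the classical minimax exponent for coefficient tails of order $j^{-2s}$ (Tsybakov, 2009). The dynamics attains it without knowing $s$.

### 5.2 Critical temperature

**Theorem 4.** *In the setting of Section 3, let $\beta\sigma^2>1+\alpha$. There is $c>0$ such that*
$$\lim_{P\to\infty}\ \liminf_{t\to\infty}\ \mathbb P\big(\mathcal L(t)\ge c\big)=1 .$$

The proof is in Appendix E. The Bayesian temperature $\beta^{-1}=\sigma^2$ always lies above the critical one, and the spectral exponent sets the margin.

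### 5.3 Early stopping

Take the Gaussian teacher, so that $2s=\alpha$ and $\nu=1-\gamma$. For $\sigma=0$ and $N\to\infty$, Kramp et al. derive the optimal kernel error
$$\mathcal L_{\rm ker}=\tfrac12\Gamma(1-\gamma)\big((1-\gamma)n\big)^{\gamma-1},$$
attained at a time of order one. Since $\gamma c_\gamma=\Gamma(1+\gamma)\Gamma(1-\gamma)$, Theorem 3 gives
$$\mathcal L_\infty=\Gamma(1+\gamma)\,\mathcal L_{\rm ker}<\mathcal L_{\rm ker},\qquad t_c=P^{-1/(2+2\alpha)} .$$
The network therefore passes this optimum before the kernel model reaches it, and it need not be stopped.

For the same teacher with $\beta\sigma^2=1$, we find $K_*=n^\gamma$, so $\rho\to1$. The dynamics recovers the true prior variance. Its error $\mathcal L_\infty=\gamma c_\gamma n^{\gamma-1}$ is asymptotically that of a draw from the true posterior.

## 6 Discussion

In this model, a trainable readout turns thermal noise into a regularizer that tunes itself. Above the critical temperature, the need for early stopping comes from freezing the kernel. Below it, the evidence favors fitting the label noise, and infinitely long training is inconsistent.

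Theorems 3 and 4 concern linear networks of fixed width, Gaussian features and teachers satisfying (1). They describe the error at a given time and do not bound its supremum along a path. We do not treat $\beta\sigma^2=1+\alpha$, we prove only an upper bound when $t\asymp t_c$, and Theorem 4 gives no time scale for overfitting.

Theorem 1 covers nonlinear networks, but we claim no plateau for them. The entropic preference for inactive ReLU units found by Portilheiro et al. suggests that there a plateau may only be metastable.

## Impact Statement

This work is mathematical. It identifies conditions under which noisy training regularizes itself, and we foresee no direct societal risk.

# Appendix

## A Proof of the monotonicity formula

Since $\theta\cdot\nabla U$ is bounded below, Itô's formula shows that all moments are locally bounded in time.

We use the following standard fact (Bogachev et al., 2015, §7.4; Ambrosio et al., 2008, Ch. 10). Suppose the initial entropy and second moment are finite, and $\mathbb E|\nabla U|^2$ is locally integrable in time. Then so is the Fisher information of $p_\tau$. Moreover, $\int p_\tau\log p_\tau$ is absolutely continuous with derivative $\mathbb E[v\cdot\nabla\log p_\tau]$, where $v=-j/2$ is the velocity in the continuity equation.

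Likewise $(\mathbb EU)'=\mathbb E[v\cdot\nabla U]$. For nonsmooth $U$, this follows by mollification, because $p_\tau$ has a density. Hence
$$G'=-\frac12\mathbb E|j|^2-\frac{\mathbb E[j\cdot(\kappa a,W)]}{2\tau}-\frac{\mathbb E[|W|^2+\kappa|a|^2]}{2\tau^2}+\frac{N_W-\kappa m}{2\tau}.$$
The vector field $X=(-\kappa a,W)$ satisfies $X\cdot\nabla U=0$. Integration by parts therefore gives $N_W-\kappa m=-\mathbb E[X\cdot j]$. Substituting this and completing the square proves (4).

Now let $\kappa=1$ and let $U$ be smooth. First kill the process on leaving a ball. Then $r=pe^U$ solves $\partial_\tau r=\frac12(\Delta r-\nabla U\cdot\nabla r)$ with zero boundary values. With the weight $w=e^{-2U}/\phi_\tau$, we have $J=\int r^2w$ and
$$J'=\int\Big[-|\nabla r|^2-\frac{r\,\theta\cdot\nabla r}\tau+r^2\Big(\frac{N_W-m}{2\tau}-\frac{|\theta|^2}{2\tau^2}\Big)\Big]w .$$
Subtract $\frac1{2\tau}\int\mathrm{div}(Xr^2w)=0$ to obtain
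$$J'=-\int\Big[|\nabla_ar|^2+\Big|\nabla_Wr+\frac{rW}\tau\Big|^2\Big]w\le0 .$$
Let the ball grow and use monotone convergence. ∎

## B The effective potential

We prove Proposition 2. Each random estimate below, at a given $\rho$ and a fixed accuracy, fails with probability $O(P^{-c})$. The estimates therefore hold simultaneously on an arbitrarily fine geometric grid of $O(\log P)$ values of $\rho$. For monotone functions of $\rho$, they then extend between grid points.

### B.1 Effective dimension

Write $\beta\Psi\Psi^\top=\beta\sum_i\eta_ig_ig_i^\top$, with independent standard Gaussian vectors $g_i\in\mathbb R^P$. Let $R=(I+\rho\beta\Psi\Psi^\top)^{-1}$, and let $R_{-i}$ be the same matrix with the $i$th term omitted. Then $\mathrm{tr}R=P-d$, and the Sherman–Morrison formula gives
$$d=\sum_{i\le N}\frac{t_i}{1+t_i},\qquad t_i=\beta\rho\eta_i\,g_i^\top R_{-i}g_i .$$
Since $0\preceq R_{-i}\preceq I$ and $|\mathrm{tr}(R_{-i}-R)|\le1$, we have $\mathbb E|g_i^\top R_{-i}g_i-(P-d)|\le C\sqrt P$. Replacing $t_i$ by $\beta\rho\eta_i(P-d)$ thus causes a mean error of at most
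$$\sum_i\min(1,C\beta\rho\eta_i\sqrt P)\le CKP^{-\gamma/2}.$$
Comparison of the resulting sum with an integral gives, for $1\le K\le C_1P$ and any fixed $C_1$,
$$d=\gamma c_\gamma K(1-d/P)^\gamma+o(K)+O(1).$$

Let $\bar d(y)\in(0,1)$ solve $\bar d=\gamma c_\gamma y(1-\bar d)^\gamma$. The map $d\mapsto d-\gamma c_\gamma K(1-d/P)^\gamma$ has slope at least one, so
$$d=P\bar d(K/P)+o(K)+O(1).$$
We have $\mathrm{tr}A+|Y|^2\le Cn$ with probability tending to one. Hence $\ell=O(1)$ at $K=1$, and integrating $\rho\ell'=d$ yields
$$\ell=\frac P\gamma\int_0^{K/P}\frac{\bar d(y)}y\,\mathrm dy+o(K)+O(\log P). \tag{7}$$
The ratio $\bar d(y)/y$ is decreasing and tends to $\gamma c_\gamma$ as $y\to0$. This proves the claims for $d$ and $\ell$.

### B.2 Data term and risk

Let $\bar x_i=(K/i)^{1+\alpha}$ and $\Sigma=n\Lambda S^{-1}=\mathrm{diag}(\bar x_i/(1+\bar x_i))$. Put $u_\rho=\Sigma\bar w$ and $e=u_\rho-\bar w$. As $K\to\infty$ with $K\le P$,
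$$\mathrm{tr}\,\Sigma\sim\gamma c_\gamma K,\qquad \mathrm{tr}\,\Sigma^2\sim(1-\gamma)\gamma c_\gamma K,$$
$$n\|e\|_\Lambda^2+\frac{|u_\rho|^2}\rho=\sum_i\frac{n\eta_i\bar w_i^2}{1+\bar x_i}\sim\gamma c_\nu nK^{-2s},\qquad n\|e\|_\Lambda^2\sim(1-\nu)\gamma c_\nu nK^{-2s}.$$
The second line follows from (1) by summation by parts and dominated convergence, using $2s<1+\alpha$. The constants are the integrals $\gamma\int_0^\infty x^{\nu-1}(1+x)^{-p}\mathrm dx$ for $p=1,2$.

Koltchinskii and Lounici (2017) prove the following for $P$ centered Gaussian samples with covariance $\Sigma$ and any $x\ge1$. With probability at least $1-e^{-x}$, the sample covariance is within $C\|\Sigma\|(\sqrt y+y)$ of $\Sigma$ in operator norm, where $y=\max(\mathrm{tr}\,\Sigma/\|\Sigma\|,x)/P$.

Apply this to $\sqrt nS^{-1/2}\psi_\mu$ at $K=P/K_\omega$. For large $K_\omega$, it gives $-\omega S\preceq A-n\Lambda\preceq\omega S$. The bound persists for smaller $\rho$, because $S$ increases.

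We have $Q=\min_u\{|\sqrt\beta\Psi u-Y|^2+|u|^2/\rho\}-|\xi|^2$. Expand around $u_\rho$, using $u_\rho/\rho=-n\Lambda e$. With
$$v_1=S^{-1/2}\sqrt\beta\Psi^\top\xi,\qquad v_2=S^{-1/2}(A-n\Lambda)e,\qquad F=S^{1/2}\hat S^{-1}S^{1/2}=I+O(\omega),$$
we obtain
$$Q=e^\top Ae+\frac{|u_\rho|^2}\rho-2\sqrt\beta\,\xi^\top\Psi e-(v_1-v_2)^\top F(v_1-v_2),$$
$$\sqrt n\Lambda^{1/2}(\hat u-\bar w)=\sqrt n\Lambda^{1/2}e+\Sigma^{1/2}F(v_1-v_2).$$
The terms are controlled as follows.

- The variable $e^\top Ae$ has the law of $n\|e\|_\Lambda^2\,\chi_P^2/P$.
- Wick's formula gives $\mathbb E|v_2|^2\le\beta\|e\|_\Lambda^2(1+\mathrm{tr}\,\Sigma)\le CK^{1-2s}\le Ck^{-2s}\mathcal K$.
- Given $\xi$, the vector $v_1$ is centered Gaussian with covariance $(|\xi|^2/P)\Sigma$, and $|\xi|^2/P\to\vartheta$. Hence $|v_1|^2=\vartheta\,\mathrm{tr}\,\Sigma+o(\mathcal K)$ and $v_1^\top\Sigma v_1=\vartheta\,\mathrm{tr}\,\Sigma^2+o(\mathcal K)$.
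- The cross terms $\xi^\top\Psi e$ and $\sqrt n\,e^\top\Lambda^{1/2}\Sigma^{1/2}v_1$ are centered, with variance $O(\mathcal K)$.

Also $\mathcal R=n\|\hat u-\bar w\|_\Lambda^2+\mathrm{tr}(n\Lambda\hat S^{-1})$, and the trace equals $(1+O(\omega))\,\mathrm{tr}\,\Sigma$. This proves the formulas for $Q$ and $\mathcal R$ on the grid.

The formula for $Q$ extends by monotonicity. Since $|\rho q'|\le q$, finite differences of $Q$ give the formula for $q$. Finally, $\|\rho\,\partial_\rho\hat u\|_{\hat S}^2\le|\hat u|^2/\rho=q$, which extends the formula for $\mathcal R$. Starting from a smaller accuracy makes all errors at most $\omega\mathcal K$.

### B.3 Global bounds

Fix a sufficiently small accuracy $\omega_0$, put $K_0=K_{\omega_0}$, and call $K_0\le K\le P/K_0$ the *window*. Let $\vartheta<1+\alpha$.

In the window, (5) follows from (6). Below the window, $2\Phi\ge Q\ge cn$ by monotonicity of $Q$.

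Above the window, the signal $\bar Y=Y-\xi$ satisfies $\bar Y^\top R\bar Y=o(P)$. Indeed, this quantity decreases in $\rho$, and at the upper end of the window it is at most $e^\top Ae+|u_\rho|^2/\rho=O(P^{1-2s})$.

For $P/K_0\le K\le C_1P$, we also have $\xi^\top R\xi=\vartheta(P-d)+o(P)$, so $Q=-\vartheta d+o(P)$. Since $\bar d(y)/y$ decreases, (7) gives
$$2\Phi\ge(1+\alpha-\vartheta)P\,\bar d(K/P)-o(P)\ge cP .$$
As $\bar d(\infty)=1$, we may choose $C_1$ with $(1+\alpha)\bar d(C_1)>\vartheta$. For $K\ge C_1P$, use $Q\ge-|\xi|^2$ and $\rho\ell'=d\ge cP$. This proves (5). ∎

We record two consequences for later use:
$$\max(\Phi,\,d+q)\le C\mathcal K\ \text{ for all }\rho,\qquad q\ge c\,nK^{-2s}\ \text{ for }K_0\le K\le k. \tag{8}$$
Outside the window, the first bound follows from $d\le P$, $\rho\ell'=d$, monotonicity of $\ell$, and $Q,q\le|Y|^2\le Cn$.

## C Estimates at a fixed time

In Appendices C and D we assume $\vartheta<1+\alpha$. We fix data for which the conclusions of Appendix B hold, both at accuracy $\omega_0$ and at an accuracy that tends slowly to zero. Expectations refer to the training noise.

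The estimates below hold for almost every $\tau$. They also hold after conditioning on an earlier event of probability at least $\frac12$.

Let $p$ be the law of $(b,z)$, with marginal $p_b$, and put $h=\log(p/\pi)$. Define
$$\mathcal H=\mathbb E\,\mathrm{KL}\big(p(\cdot|b)\,\|\,\pi(\cdot|b)\big),\qquad I(b)=\mathbb E\big[|\nabla_zh|^2\,\big|\,b\big],\qquad \tilde I=\mathbb E|\nabla_bh|^2,\qquad \Xi=\frac{\mathbb E\rho}{\tau^2}.$$
Theorem 1 then reads
$$G=\mathcal H+\mathbb E\Phi+\mathbb E\log p_b+\tfrac12\Xi,\qquad \tau G'=-\tfrac12D,\qquad D=\mathbb EI(b)+\tau^2\tilde I+\Xi. \tag{9}$$
The logarithmic Sobolev, Stam and Talagrand inequalities used below can be found in Bakry, Gentil and Ledoux (2014).

**Upper bound on $G$.** The Gaussian $\pi(\cdot|b)$ has precision at least one. Its logarithmic Sobolev inequality gives $\mathcal H\le\frac12\mathbb EI(b)$.

Stam's inequality states that $\mathbb E\log p_b\le\frac m2\log\big(\mathbb E|\nabla\log p_b|^2/(2\pi em)\big)$. Moreover, $\nabla\log p_b=\mathbb E[\nabla_bh-\nabla_bU\,|\,b]$.

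The gradient $\nabla_bU$ depends only on $a$ and on the restriction of $W$ to the span of the data. These form a diffusion $\theta_\parallel$ in dimension $m(P+1)$, with $\theta_\parallel\cdot\nabla U\ge-|Y|^2/2$. Itô's formula gives $\mathbb E|\theta_\parallel|^{2l}\le C_l(1+n\tau)^l$ for every integer $l$. Thus $\mathbb E|\nabla_bU|^2$ is polynomially bounded in $n$, $\tau$ and $1/\tau$. For $\tau$ at most polynomial in $n$, it follows that
$$\mathbb E\log p_b\le\tfrac12\tau^2\tilde I+C\log(n+1/\tau).$$
Together with (9), this gives
$$G\le\tfrac12D+\mathbb E\Phi+C\log(n+1/\tau). \tag{10}$$

**Lower bound on $G$.** Fix $\omega\in(0,1)$. By (5), $\int e^{-\omega\Phi}\mathrm db\le n^C$, so $\mathbb E\log p_b+\omega\mathbb E\Phi\ge-C\log n$. Hence, for every $\tau$,
$$\mathcal H+(1-\omega)\mathbb E\Phi+\tfrac12\Xi\le G+C\log n. \tag{11}$$

**Test error.** By Talagrand's inequality, we can couple $u$, given $b$, with a vector $u'$ drawn from $\pi(\cdot|b)$ so that
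$$\mathbb E\|u-u'\|_{\hat S}^2\le2\mathcal H. \tag{12}$$
We always have $\hat S\succeq\rho^{-1}$, and in the window also $\hat S\succeq n\Lambda/2$. There, $n\|u'-\bar w\|_\Lambda^2$ has conditional mean $\mathcal R\le C\mathcal K$ and conditional variance at most $8\mathcal R$.

**Single modes.** Let $z_i\in\mathbb R^m$ be $z$ applied to the $i$th eigenvector of $A$. Put $\zeta_i=b\cdot z_i/|b|$ and $f_i=\sqrt{x_i}\zeta_i$. Then $U=\frac12\sum_i(f_i-Y_i)^2-\frac12|\xi|^2$. Let $h_i=\partial h/\partial\zeta_i$ and $I_i=\mathbb E[h_i^2|b]$, so that $\sum_iI_i\le I(b)$.

**Lemma 5.** *We have $\mathbb E[f_i(f_i-Y_i)\,|\,b]=d_i-q_i+\Delta_i$, where*
$$\Delta_i\ge-d_i-\sqrt{q_iI_i},\qquad |\Delta_i|\le(\sqrt{d_i}+\sqrt{q_i})\sqrt{I_i}+d_iI_i. \tag{13}$$
*For $\varepsilon\in(0,1)$,*
$$q_i(\varepsilon\rho)\le2\varepsilon I_i+2\varepsilon^{-1}\mathbb E\big[|z_i|^2\,\big|\,b\big]. \tag{14}$$
*For every smooth $\chi(\rho)$ with $\chi$ and $\rho\chi'$ bounded,*
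$$\Big|\mathbb E\,\chi\sum_if_i(f_i-Y_i)\Big|\le\big(\tilde I\,\mathbb E[\chi^2\rho]\big)^{1/2}+m\|\chi\|_\infty+2\|\rho\chi'\|_\infty. \tag{15}$$

*Proof.* Condition on $b$, write $x=x_i$, and put $\tilde\zeta=\zeta_i-\sqrt xY_i/(1+x)$. Then $h_i=\partial_{\zeta_i}\log p+(1+x)\tilde\zeta$. Integration by parts gives
$$\mathbb Eh_i=(1+x)\mathbb E\tilde\zeta,\qquad \mathbb E[h_i\tilde\zeta]=(1+x)\mathbb E\tilde\zeta^2-1 .$$
Expanding $f_i(f_i-Y_i)$ in $\tilde\zeta$ yields
$$\Delta_i=d_i\,\mathbb E[h_i\tilde\zeta]+\frac{\sqrt xY_i(x-1)}{(1+x)^2}\,\mathbb Eh_i .$$
The last term is at most $\sqrt{q_iI_i}$ in absolute value. The second identity above gives $\mathbb E[h_i\tilde\zeta]\ge-1$. With Cauchy–Schwarz, it also gives $(\mathbb E\tilde\zeta^2)^{1/2}\le1+\sqrt{I_i}$. Since $d_i\le1$, this proves (13).

For (14), insert $\sqrt xY_i=(1+x)\mathbb E\zeta_i-\mathbb Eh_i$ into $q_i(\varepsilon\rho)=\varepsilon xY_i^2/(1+\varepsilon x)^2$, and use $(1+x)/(1+\varepsilon x)\le1/\varepsilon$.

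For (15), note that $\sum_if_i(f_i-Y_i)=b\cdot\nabla_bU=b\cdot\nabla_bh-b\cdot\nabla_b\log p$. Apply Cauchy–Schwarz to the first term and integrate the second by parts. ∎

## D Derivation of the scaling laws

### D.1 Avoiding the saddle

The dissipation $D$ does not control $G$ near the saddle at $u=0$. We first show that this region can be excluded. Let $\tau_0=T/n$, where $T$ is a large constant.

**Lemma 6.** *Fix $K_1$. For all large $T$ there is an event determined by $\theta_{\tau_0}$ with the following properties for large $P$. Its probability is at least $1-C_{K_1}T^{-\nu}\ge\frac12$. The process conditioned on it satisfies*
$$G(\tau_0)\le n,\qquad \sup_{\tau\ge\tau_0}\mathbb P(K\le K_1)\le e^{-c_{K_1}n}.$$

*Proof.* We first show that $|a|^2\ge|a_0|^2/2$ on $[0,\tau_0]$ with probability tending to one. Subtract the Brownian motions $B^a,B^W$ from $a,W$, and use the time $n\tau\in[0,T]$.

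What remains solves an ordinary differential equation. It is locally Lipschitz in the Frobenius norm, uniformly in $P$ and $N$, because $\|A\|+|Y|^2\le Cn$. The noise enters only through $B^a$ and $B^W(A/n)^{1/2}$. Both are uniformly $O_{\mathbb P}(\sqrt{T/n})$, since $\mathrm{tr}A\le Cn$.

The noiseless flow conserves $|a|^2-|W|^2=|a_0|^2$ and satisfies $|a|^2\le|a_0|^2+CT$. Gronwall's inequality now proves the claim.

By (8), it follows that $\mathbb E\Phi\le Cn(n\tau)^{-\nu}+o(n)$ on $(0,\tau_0]$. By (9) and (10),
$$(\tau G)'=G-\tfrac12D\le\mathbb E\Phi+C\log(n+1/\tau).$$
Girsanov's theorem bounds $\mathrm{KL}(p_\tau\|\mathcal N(\theta_0,\tau I))$ by $\frac18\int_0^\tau\mathbb E|\nabla U|^2$. Hence the entropy is finite for $\tau>0$, and $\limsup_{\tau\to0}\tau G\le|a_0|^2/2$. Integrating and using $\nu<1$, we find
$$G(\tau_0)\le CnT^{-\nu}.$$

Let $\tilde h=\log(p_{\tau_0}/\phi_{\tau_0})$, whose mean is $G(\tau_0)$. By Jensen's inequality, its negative part has mean at most $\log(1+\int\phi_{\tau_0})\le C\log n$. For fixed $\lambda\in(0,\frac12)$, the event $\{\tilde h\le\lambda n\}$ therefore has probability at least $1-CT^{-\nu}/\lambda$.

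After conditioning on this event, the density is at most $2e^{\lambda n}\phi_{\tau_0}$. Thus $G(\tau_0)\le n$ and $J(\tau_0)\le2e^{\lambda n}$. Cauchy–Schwarz and the monotonicity of $J$ give, for all $\tau\ge\tau_0$,
$$\mathbb P(K\le K_1)^2\le2e^{\lambda n}\int_{K\le K_1}e^{-\Phi}\,\mathrm db .$$
By (5), $\Phi\ge c'_{K_1}n$ on this set. Choose $\lambda<c'_{K_1}/2$. ∎

From now on we work with the conditioned process. The constant $K_1\ge K_0$ is chosen below, independently of $T$. Since Theorem 3 consists of statements in probability, letting $T\to\infty$ at the end removes the conditioning.

### D.2 The transient

Define $\rho_\tau$ by $(n\rho_\tau)^{1+\nu}=(n\tau)^2$, and put
$$g(\tau)=\frac{\rho_\tau}{\tau^2}=nK(\rho_\tau)^{-2s}=n(n\tau)^{-2\nu/(1+\nu)} .$$
Let $\tau_c$ solve $g(\tau_c)=k$, and write $\rho_c=\rho_{\tau_c}$. Then $K(\rho_c)=k$ and $\tau_c\asymp t_c$. We will prove
$$G(\tau)\le C_T\,g\big(\min(\tau,\tau_c)\big)\qquad\text{for all }\tau\ge\tau_0. \tag{16}$$

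By monotonicity of $G$, it suffices to treat $\tau\le\tau_c$. There $K(\rho_\tau)\le k\le g$. Since $\gamma<1$, for every $\delta>0$ we have
$$\mathcal K\le Cg+g\,(\rho/\rho_\tau)^\gamma\le\delta\rho/\tau^2+C_\delta g\qquad\text{for }\rho\ge\rho_\tau/2. \tag{17}$$

Fix small $\varepsilon,\delta\in(0,1)$. Define
$$\Pi=\{i:\rho_c\lambda_i\ge\delta\},\qquad V=\mathbb E\sum_{i\in\Pi}|z_i|^2 .$$
By (8), $|\Pi|\le2d(\rho_c)/\delta\le Ck/\delta$. For $i\notin\Pi$ and $\rho\le\rho_c$, both $d_i$ and $q_i$ increase with $\rho$. Therefore
$$d_i\le\delta\ \ (i\notin\Pi),\qquad \sum_{i\notin\Pi}(d_i+q_i)\le Ck\qquad\text{for }\rho\le\rho_c. \tag{18}$$

**Step 1: bounding $G$ by $D$ and $V$.** Set $K_1=K_0\varepsilon^{-\gamma}$. If $K\ge K_1$ and $\rho\le\rho_\tau$, then (8), (14) and (18) give
$$\Phi\le CnK^{-2s}\le Cq(\varepsilon\rho)\le C\Big(k+\varepsilon I(b)+\varepsilon^{-1}\sum_{i\in\Pi}\mathbb E\big[|z_i|^2\,\big|\,b\big]\Big).$$
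For $\rho\ge\rho_\tau$, use (8) and (17) with $\varepsilon$ in place of $\delta$. The region $K\le K_1$ contributes $o(1)$ to $\mathbb E\Phi$, by Lemma 6. With (10), we obtain
$$G\le(\tfrac12+C\varepsilon)D+C_\varepsilon(V+g). \tag{19}$$
Here $C$ is independent of $\varepsilon$, and both constants are independent of $\delta$ and $T$.

**Step 2: the growth of $V$.** Itô's formula for the hidden weights gives
$$(\tau V)'=m|\Pi|-\mathbb E\sum_{i\in\Pi}f_i(f_i-Y_i).$$
Let $\chi\in[0,1]$ be a fixed smooth function of $\rho/\rho_\tau$ that equals $1$ below $\frac12$ and $0$ above $1$. Split the expectation with the weights $1-\chi$ and $\chi$.

On the support of $1-\chi$, the first bound in (13), together with (8) and (17), gives
$$-\sum_{i\in\Pi}\mathbb E[f_i(f_i-Y_i)\,|\,b]\le q+\sqrt{qI(b)}\le\delta I(b)+\delta\rho/\tau^2+C_\delta g .$$

On the support of $\chi$, write $-\sum_{i\in\Pi}=-\sum_i+\sum_{i\notin\Pi}$. By (15), the full sum contributes at most
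$$(\rho_\tau\tilde I)^{1/2}+C\le\delta\tau^2\tilde I+C_\delta g .$$
By (13) and (18), the sum over $i\notin\Pi$ has conditional mean at most $2\delta I(b)+C_\delta k$. Altogether,
$$(\tau V)'\le C\delta D+C_\delta g. \tag{20}$$

**Step 3: closing the inequalities.** Fix $\mu$ with $2\nu/(1+\nu)<\mu<1$. Choose $\varepsilon$ so that $C\varepsilon\le(1-\mu)/4$. Then (9), (19) and (20) give
$$(\tau^\mu G)'\le\tau^{\mu-1}\Big[-\frac{1-\mu}4D+C_\varepsilon(V+g)\Big],$$
$$(\tau^\mu V)'\le\tau^{\mu-1}\big[-(1-\mu)V+C\delta D+C_\delta g\big].$$
Put $M=C_\varepsilon/(1-\mu)$, and choose $\delta$ so that $MC\delta\le(1-\mu)/4$. Then
$$\big(\tau^\mu(G+MV)\big)'\le C\tau^{\mu-1}g .$$
Before conditioning, $(\tau V)'\le mP+|Y|^2/4$. Conditioning at most doubles $V$, so $G+MV\le Cn$ at time $\tau_0$. Integration proves (16), because $\mu>2\nu/(1+\nu)$.

**Proof of Theorem 3(a).** Write $g=g(\min(\tau,\tau_c))$. Since $n\tau=2Pt\to\infty$, we have $g=o(P)$. By (11) and (16),
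$$\mathcal H+\mathbb E\Phi+\Xi=O(g).$$
By (5), $\rho$ lies in the window with probability tending to one, and $\mathcal K=O_{\mathbb P}(g)$. The coupling (12) now gives $n\mathcal L=O_{\mathbb P}(g)$, which is the upper bound.

For the lower bound, let $t/t_c\to0$. Take $l=\lceil M'K(\rho_\tau)\rceil$ for a large constant $M'$. Then $l\to\infty$ and $l=o(g)$. The bound on $\Xi$ gives $\rho=O_{\mathbb P}(\rho_\tau)$.

In the eigenbasis of $\Lambda$, we have $\mathbb E[\sum_{i\le l}u_i'^2\,|\,b]\le\rho(q+l)$. With (12), this gives $\sum_{i\le l}u_i^2=O_{\mathbb P}(\rho_\tau g)$, with a bound independent of $M'$ for large $P$. Therefore
$$\sum_{l/2<i\le l}\eta_iu_i^2\le M'^{-1-\alpha}\,O_{\mathbb P}(g/n),\qquad \sum_{l/2<i\le l}\eta_i\bar w_i^2\ge cM'^{-2s}g/n,$$
where the second bound uses (1). Since $2s<1+\alpha$, taking $M'$ large gives $\mathcal L\ge cM'^{-2s}g/n$ with probability arbitrarily close to one. ∎

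### D.3 The plateau

Let $\rho_*$ correspond to $K_*$, and let $2\Phi_*\asymp k$ be the minimum of the right side of (6). We first show that $G\le\Phi_*+o(k)$ whenever $\tau/\tau_c\to\infty$.

Fix $\omega\in(0,1)$ and $\varepsilon'>0$. We have $G(\tau_c)\le C_Tk$ and $G\ge-C\log n$. Since $\tau G'=-D/2$, there are a constant $M''$ and a time $\tau_1\in[\tau_c,M''\tau_c]$ with
$$D(\tau_1)\le\varepsilon'k .$$

By Proposition 2, throughout the window,
$$\mathrm{sign}(\rho-\rho_*)\,(d-q)\ge c_\omega\mathcal K\qquad\text{if }|\log(\rho/\rho_*)|\ge\omega/2 .$$
Choose a smooth function $\chi$ with the sign of $\rho-\rho_*$, with $|\chi|\le1$ and $|\rho\chi'|\le C_\omega$, such that:

- $\chi=0$ if $|\log(\rho/\rho_*)|\le\omega/2$ or $K\ge P/K_0$;
- $|\chi|=1$ if $|\log(\rho/\rho_*)|\ge\omega$ and $K\le P/(2K_0)$.

Put $\mathcal X=\mathbb E[|\chi|\mathcal K]$ at time $\tau_1$. The region below the window is negligible, by Lemma 6. Using (8), (13), (15) and $(\tilde I\,\mathbb E\rho)^{1/2}\le D/2$, we find
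$$c_\omega\mathcal X-o(1)\le\mathbb E[\chi(d-q)]\le\tfrac32D+C\sqrt{\mathcal XD}+C_\omega .$$
Hence $\mathcal X\le C_\omega(\varepsilon'k+1)$.

For $K\ge P/(2K_0)$, we have $\rho/\rho_c\to\infty$, so $\mathcal K\le Ck(\rho/\rho_c)^\gamma=o(1)\,\rho/\tau_1^2$. This region therefore contributes $o(k)$ to $\mathbb E\Phi$. For $|\log(\rho/\rho_*)|\le\omega$, we have $\Phi\le\Phi_*+C\omega k$. Combining the three regions with (10) gives
$$G(\tau_1)\le\Phi_*+C\omega k+C_\omega\varepsilon'k+o(k).$$
Monotonicity carries this bound to every later time. Taking first $\varepsilon'$ and then $\omega$ small proves the claim.

By (11), it follows that $\mathcal H+\mathbb E\Phi\le\Phi_*+o(k)$. By (5) and (6), $\Phi\ge\Phi_*-o(k)$ everywhere, and $\Phi\ge\Phi_*+c_\omega k$ when $|\log(\rho/\rho_*)|\ge\omega$. Thus $\mathcal H=o(k)$, and $\rho/\rho_*\to1$ in probability. Since $n\rho=2Pt|a|^2$, this is the second limit in Theorem 3(b).

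Finally, (12) and the variance bound that follows it give $2n\mathcal L=\mathcal R(\rho_*)+o_{\mathbb P}(k)$. Substitute
$$\nu c_\nu nK_*^{-2s}=c_\gamma(1-\gamma\vartheta)K_*$$
into the formula for $\mathcal R$. This gives $\mathcal R(\rho_*)\sim2n\mathcal L_\infty$ and completes the proof of Theorem 3. ∎

## E Stationary limit at low temperature

We prove Theorem 4. First fix the data, with $P>m$. Then $Z=\int e^{-\Phi}\mathrm db$ is finite, because $e^{-\Phi}=O(\rho^{-P/2})$ as $\rho\to\infty$. We claim that the law of $(b,z)$ converges to $\pi/Z$ in total variation as $\tau\to\infty$.

At $\tau=1$, condition on the event that $p_1/\phi_1$ is at most a large constant. This discards an arbitrarily small probability and makes $J$ bounded for all $\tau\ge1$. Since $G\ge-\log Z$, the identity (9) yields times $\tau_l\to\infty$ with $D(\tau_l)\to0$. The densities $r_l=p_{\tau_l}/\pi$ satisfy
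$$\int r_l^2\,\mathrm d\pi\le J(1),\qquad \int|\nabla\sqrt{r_l}|^2\,\mathrm d\pi\le\tfrac14D(\tau_l)\to0 .$$
By the Poincaré inequality on balls, a subsequence of $r_l$ converges in $\pi$-measure to a constant. The $L^2$ bound makes $r_l$ and $r_l\log r_l$ uniformly integrable, so the constant is $1/Z$. Since $\Xi\le D$, we get $G(\tau_l)\to-\log Z$ along the subsequence. By monotonicity,
$$\mathrm{KL}(p_\tau\|\pi/Z)\le G(\tau)+\log Z\to0,$$
which proves the claim.

Now let $\vartheta>1+\alpha$ and $P\to\infty$. By Proposition 2, there is $\delta>0$ such that, with probability tending to one, $\Phi\le-cP$ for $\delta P/2\le K\le\delta P$. For $\delta'<\delta/2$ and $K\le\delta'P$, monotonicity of $Q$ gives $2\Phi\ge Q\ge-C\delta'P$. If $\delta'$ is small enough, the set $\{K\le\delta'P\}$ therefore has probability at most $e^{-c'P}$ under $\pi/Z$.

For $K\ge\delta'P$, the conditional covariance $\hat S^{-1}$ of $u$ dominates $\frac12S^{-1}$ evaluated at $K=\delta'P$. Anderson's inequality says that adding an independent vector to a centered Gaussian cannot increase the probability of a centered ellipsoid. Hence $2n\mathcal L$ stochastically dominates
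$$\tfrac12\sum_i\Sigma_{ii}Z_i^2,$$
where the $Z_i$ are independent standard normals and $\Sigma$ is evaluated at $K=\delta'P$. This sum has mean of order $P$ and variance $O(P)$.

Thus $\mathcal L\ge c$ with probability tending to one under $\pi/Z$. Fatou's lemma, applied to the average over the data, completes the proof. ∎
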